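# How Badly Can More Negative Samples Hurt When Classes Barely Overlap?

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Dikkala and Kamath (ICML 2022) proved that for balanced, non-overlapping latent classes, the minimizer of the contrastive loss does not depend on the number $k$ of negative samples. Does this survive a vanishing amount of overlap? We show that it fails as badly as possible. With $C$ balanced classes, Bayes error $C^{-\Omega(1)}$, the logistic loss and unrestricted normalized representations, the supervised loss of the exact minimizer can follow *any* prescribed curve over an initial range of $k$. In particular, one extra negative can raise it from nearly $0$ to nearly the trivial value $\log C$. A corresponding statement for accuracy holds at every fixed temperature and for all $k$. We also determine how much overlap can be tolerated: at fixed temperature and small Bayes error $\eta$, the worst-case accuracy of the minimizer is of order $\min\{1,1/(\eta C)\}$.

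## 1 Introduction

Noise contrastive estimation (NCE) trains a representation to distinguish a positive companion of an input from $k$ random negatives. The effect of $k$ on downstream classification has been disputed. Saunshi et al. (2019) and Ash et al. (2022) proved guarantees that deteriorate for large $k$, because negatives then collide with the class of the input.

Awasthi et al. (2022) objected that one should study the representation that actually minimizes the loss. Their Theorem 3.8 shows that for equiprobable classes with disjoint supports, this representation is a regular simplex (a Simplex ETF) for every $k$. They suggest that any harm seen in practice may instead come from optimization, sampling or architecture, and mention imperfectly disjoint classes as a possible source of small discrepancies.

Since classes are rarely exactly disjoint, we ask:

> *If balanced classes are almost disjoint, how can the downstream performance of the NCE optimal representation depend on $k$?*

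**Our Contributions.** We keep the model, the logistic loss and the supervised loss of Awasthi et al., and allow a small Bayes error.

- In Section 3, we show that the dependence is arbitrary. The supervised loss, measured in units of $\log C$, can approximate any prescribed sequence in $[0,1]$ (Theorem 3.1). At every fixed temperature, the exponent of the accuracy can be prescribed in the same way (Theorem 3.2). Both results follow from a family of models whose minimizers we compute exactly (Theorem 3.3).
- In Section 4, we show that $1/C$ is the critical order of the overlap at fixed temperature. Overlap $o(1/C)$ guarantees accuracy $1-o(1)$ for all $k$. Above that order we prove matching upper and lower bounds, and the whole drop can occur between $k=1$ and $k=2$.

These are worst-case constructions with many classes. They delimit what can be proved in the latent class model, and are not meant to describe a particular dataset.

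## 2 Contrastive Learning with Overlapping Latent Classes

A *balanced model* consists of a set $\mathcal C$ of $C\ge2$ equiprobable classes and a distribution $\mathcal D_c$ on an input space $\mathcal X$ for each class. Its *overlap* is the Bayes error $\min_g\Pr[g(x)\ne c]$, where $c$ is uniform and $x\sim\mathcal D_c$. Overlap zero is the setting of Awasthi et al. A representation is any map $f:\mathcal X\to\mathbb S^{d-1}$, and throughout $d\ge C$ is arbitrary.

**NCE objective.** Draw independent uniform classes $c,c_1,\dots,c_k$. Then independently draw $x,x^+\sim\mathcal D_c$ and $x_i^-\sim\mathcal D_{c_i}$. Put $z_0=f(x)^\top f(x^+)$ and $z_i=f(x)^\top f(x_i^-)$. At inverse temperature $\beta>0$,
$$\mathcal L^{(k)}_{\rm NCE}(f)=\mathbb E\,\Phi(z),\qquad \Phi(z)=-\beta z_0+\log\sum_{i=0}^k e^{\beta z_i}.$$
We write $f_k$ for a minimizer. Every statement about $f_k$ applies to all minimizers.

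**Downstream task.** We use the supervised loss of Awasthi et al. and the accuracy of the best linear classifier:
$$\mathcal L_{\rm sup}(f)=\inf_{\|w_c\|\le1}\mathbb E\log\sum_{c'}e^{\beta f(x)^\top(w_{c'}-w_c)},$$
$${\rm Acc}(f)=\sup_w\Pr\big[f(x)^\top w_c>f(x)^\top w_{c'}\text{ for all }c'\ne c\big].$$
Taking $w=0$ shows that $\mathcal L_{\rm sup}(f)\le\log C$ for every $f$.

**The weight of a positive pair.** Let $p_i=e^{\beta z_i}/\sum_je^{\beta z_j}$, so that $\partial_0\Phi=-\beta(1-p_0)$. If the logit of the positive exceeds that of every negative by exactly $s$, then $1-p_0$ equals
$$\omega_k(s)=\frac{k}{k+e^s}.$$
Thus small $k$ emphasizes poorly aligned positive pairs, while large $k$ weighs all pairs nearly equally. This drives all our examples.

### 2.1 Related Work

Jiang et al. (2023) extend the simplex characterization to hard-negative sampling. Nguyen et al. (2026) treat imbalanced classes, with labels that are deterministic functions of the input. We use the convex Gram matrix formulation of Awasthi et al., and a uniqueness and symmetry argument like that of Nguyen et al. Nozawa and Sato (2021), Bao et al. (2022) and Zhang et al. (2025) prove transfer bounds that favor large $k$. Wu et al. (2021) argue, from a model of how informative training samples are, that label noise makes an intermediate $k$ preferable.

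The factor $1-p_0$ is the negative-positive coupling identified by Yeh et al. (2022). That contrastive learning can suppress one feature in favor of another is known from Chen, Luo and Li (2021), Robinson et al. (2021) and Xue et al. (2023). Here we show that $k$ alone can select which features the unique optimum retains.

Our construction uses the codes of Reed and Solomon (1960), turned into nearly orthogonal vectors as in Kautz and Singleton (1964). The form of Theorem 3.1 is inspired by the designable risk curves of Chen, Min, Belkin and Karbasi (2021) for linear regression.

## 3 Structural Results

### 3.1 Every curve occurs

A *target curve* is a sequence $a_1,a_2,\ldots\in[0,1]$ that is constant from some index $n$ onwards.

**Theorem 3.1.** *For every target curve and every $\varepsilon>0$ there is $\delta>0$ with the following property. For all sufficiently large $\beta$ there is a balanced model with $2\log C\le\beta\le3\log C$ and overlap at most $C^{-\delta}$ such that, for all $1\le k\le C^\delta$,*
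$$(a_k-\varepsilon)\log C\ \le\ \mathcal L_{\rm sup}(f_k)\ \le\ a_k\log C+\varepsilon .$$

For example, the curve $(0,1,1,\dots)$ gives $\mathcal L_{\rm sup}(f_1)\le\varepsilon$ and $\mathcal L_{\rm sup}(f_2)\ge(1-\varepsilon)\log C$. One can equally make the representation nearly perfect for the prime values of $k\le n$ and nearly useless for the others.

The theorem needs $\beta=\Omega(\log C)$, since every $f$ has $\mathcal L_{\rm sup}(f)\ge\log C-2\beta$. For accuracy, no condition on the temperature is needed.

**Theorem 3.2.** *Fix any $\beta>0$, any target curve and any $\varepsilon>0$. There are balanced models with arbitrarily large $C$ and overlap at most $\varepsilon$ in which, for every $k\ge1$,*
$$\frac{1-\varepsilon}{m_k}\le{\rm Acc}(f_k)\le\frac1{m_k}\qquad\text{for an integer } m_k\in[C^{a_k-\varepsilon},C^{a_k}].$$
*Moreover, any two distinct vectors in the range of $f_k$ have inner product in $[-\varepsilon,\varepsilon]$.*

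The last assertion shows that high accuracy does not rely on small margins. When $a_k=0$, the classes are represented by nearly orthogonal vectors, as in a Simplex ETF. The upper bound on accuracy also holds for nonlinear classifiers.

### 3.2 A model with explicit optimal representations

We build $n$ families of features, so that family $\bar k=\min\{k,n\}$ is preferred when there are $k$ negatives.

**Frequencies.** Fix $n\ge2$ and $\sigma\in(0,1]$. Let $v_k=(\omega_k(0),\omega_k(\sigma))$ have polar angle $\theta_k$. Since $\tan\theta_k=(k+1)/(k+e^\sigma)$, these angles are strictly increasing and lie in $(0,\pi/4)$. For $t\le n$ put
$$\pi_t=(\pi_{t,0},\pi_{t,1})=\frac{(\cos\theta_t,\sin\theta_t)}R,\qquad R=\sum_{u=1}^n(\cos\theta_u+\sin\theta_u).$$
The $2n$ numbers $\pi_{t,s}$ sum to $1$, and $\pi_{t,0}\ge1/(2n)$. Let
$$\gamma=\min_{t<n}\frac{1-\cos(\theta_{t+1}-\theta_t)}{2R}\in(0,1).$$
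For all $k\ge1$ and all $t\le n$ with $t\ne\bar k$,
$$(\pi_{\bar k}-\pi_t)^\top v_k=\frac{\|v_k\|}{R}\big(\cos(\theta_k-\theta_{\bar k})-\cos(\theta_k-\theta_t)\big)\ge\gamma. \tag{1}$$
Here we used $\|v_k\|\ge1/2$. For $k>n$ we also used $\cos\phi-\cos(\phi+\phi')\ge1-\cos\phi'$, valid for $\phi,\phi'\ge0$ with $\phi+\phi'\le\pi/2$.

**Features.** Choose $N$ with $N+1$ a power of two, and put
$$b=\beta/N,\qquad J=\lceil\sigma/b\rceil,\qquad r=nJ+1.$$
We require $b\le\gamma$ and $J+1\le N$. Choose integers $D_1,\dots,D_n,D$ with $2r\le D_t\le D$, and let $q>nN$ be a power of $N+1$.

The group $\mathbb F_q^*$ has a subgroup of order $N$ with at least $n$ cosets. Fix $n$ of them. Let $\mathcal X=\mathcal C=\mathbb F_q^D$, and let $H_t$ consist of the $N$ linear functionals
$$h_\alpha(x)=\sum_{j=0}^{D_t-1}x_j\alpha^j,\qquad \alpha\text{ in the }t\text{-th coset}.$$
Call the members of $H_1\cup\dots\cup H_n$ *basic*. Any set of at most $2r$ basic functionals is linearly independent, because their first $2r$ coefficients are distinct Vandermonde rows.

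**Classes.** Define a random subspace $V$ as follows. With probability $1-\eta$, let $V=\{0\}$. Otherwise:

1. Draw a *type* $(t,s)\in[n]\times\{0,1\}$ with probability $\pi_{t,s}$.
2. Form a set $S$ from a uniformly random $(sJ+1)$-subset of $H_t$ and independent uniformly random $sJ$-subsets of each other family.
3. Let $V=\bigcap_{h\in S}\ker h$.

A sample from $\mathcal D_c$ is $c$ plus a uniform element of a fresh copy of $V$. The classifier $g(x)=x$ shows that the overlap is at most $\eta$.

**Candidate representations.** Let $(u_a)_{a\in\mathbb F_q}$ be unit vectors with pairwise inner products $-1/(q-1)$, and define
$$F_t(x)=N^{-1/2}\,(u_{h(x)})_{h\in H_t}.$$
This is the Reed–Solomon encoding of the first $D_t$ coordinates of $x$. It discards the remaining coordinates. Finally, put $\Lambda_k=\min\{k+1,e^{2\beta}\}$.

**Theorem 3.3.** *Suppose that*
$$0<\eta\le\frac{\gamma}{4(J+1)}\qquad\text{and}\qquad q>\frac{64\,nN(1+\beta)\Lambda_k}{\eta\gamma}. \tag{2}$$
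*Then $f$ minimizes $\mathcal L^{(k)}_{\rm NCE}$ if and only if it has the same Gram matrix as $F_{\bar k}$.*

*Proof Sketch.* By symmetry, the optimal Gram matrix is a mixture of simplex kernels, one for each linear functional. For large $q$, a functional is judged by how often the noise preserves it, with each positive pair weighted by $\omega_k$. Linear independence implies that every non-basic functional is beaten by a basic one.

However the weight is divided among the families, corrupted pairs with $s=0$ have logit about $0$, and those with $s=1$ have logit about $\sigma$. Family $t$ therefore earns $\pi_t^\top v_k$, up to common terms and small errors. By (1), family $\bar k$ takes all the weight. Appendix A gives the full proof and deduces Theorems 3.1 and 3.2.

## 4 How Much Overlap Can Be Tolerated?

Theorem 3.2 excludes any accuracy guarantee that depends only on the overlap and the temperature. A guarantee is possible once the overlap is compared with $1/C$. Let $K=256e^{4\beta}/\min\{1,\beta\}$.

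**Theorem 4.1.** *In every balanced model with overlap at most $\eta$, where $0<\eta\le1/(2K)$, and for every $k\ge1$,*
$${\rm Acc}(f_k)\ge1-K\eta C\qquad\text{and}\qquad{\rm Acc}(f_k)\ge\min\Big\{\frac12,\frac1{4K\eta C}\Big\}.$$

**Theorem 4.2.** *For every $\beta>0$ there is $B$ such that the following holds for all sufficiently large $M$ and all $m\ge2$. There is a balanced model with $C=mM$ classes and overlap at most $\eta=B/M$ in which*
$${\rm Acc}(f_1)\ge1-\eta,\qquad\text{but}\qquad{\rm Acc}(f_k)\le\frac1m=\frac B{\eta C}\quad\text{for all }k\ge2.$$

With $m=2$, an overlap of $O(1/C)$ already allows the second negative to halve the accuracy.

*Proof Sketch.* For Theorem 4.1, we show that the loss grows quadratically away from the simplex geometry, uniformly in $k$. For Theorem 4.2, a class consists of two attributes, one noisier than the other. With one negative, the loss penalizes completely misaligned positives enough to retain both attributes. With two or more, it keeps only the cleaner one. The proofs are in Appendix B.

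## 5 Comparison with Prior Work

**Earlier examples of harm.** The examples of Saunshi et al. (2019) and Ash et al. (2022) compare representations from a restricted collection. Awasthi et al. pointed out that they give no lower bound for the unrestricted optimum, and suggested that such a bound might not exist. Theorem 3.1 supplies one of essentially the largest possible size, at the price of vanishing overlap.

The cause is different from the collision-coverage trade-off. For $k\le n$, a collision has probability at most $n/C$, which tends to zero. The cause is the weight $\omega_k$, which is absent from the decoupled loss of Yeh et al. (2022).

**Earlier guarantees.** The upper and lower bounds of Bao et al. (2022) for the mean classifier differ by $4\log\cosh\beta+2\log(1+1/k)$. This is of order $\log C$ in Theorem 3.1, so there is no conflict. Zhang et al. (2025) bound the supervised loss for the decoupled objective at $\beta=1$. Conjecture 3.10 of Awasthi et al. concerns imbalanced classes with zero overlap, and we do not address it.

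To conclude, at fixed temperature the accuracy guarantee of the simplex theorem extends to overlap $o(1/C)$, and no further. Our constants $K$ and $B$ do not match in their dependence on $\beta$, and our results concern the logistic loss only.

## A Proofs of the Structural Results

### A.1 Optimality conditions

On $[-1,1]^{k+1}$ we have
$$\frac{e^{-2\beta}}{k+1}\le p_i\le\frac{\Lambda_k}{k+1}. \tag{3}$$
Both $\Phi$ and $p_0$ have partial derivatives bounded in absolute value by $\beta$ in $z_0$, and by $\beta p_i$ in $z_i$ for $i\ge1$. Hence, for random vectors $z,\bar z$ in this cube,
$$\mathbb E|\Phi(z)-\Phi(\bar z)|,\ \ \mathbb E|p_0(z)-p_0(\bar z)|\ \le\ 2\beta\Lambda_k\max_i\mathbb E|z_i-\bar z_i|. \tag{4}$$

In both our constructions, $|\mathcal X|=C\le d$ and $x$ is uniform. The feasible Gram matrices are then all the correlation matrices, that is, the positive semidefinite matrices with unit diagonal.

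**Lemma A.1.** *In such a model the optimal Gram matrix $Z$ is unique. It is invariant under every permutation of $\mathcal X$ that preserves the law of $(x,x^+)$.*

*Proof.* The feasible set is compact and convex, and the loss is convex in $Z$. For $y\ne y'$, the event that $x=x^+=y$ and all negatives equal $y'$ has positive probability. On it the loss is $\log(1+ke^{\beta(Z(y,y')-1)})$, which is strictly convex in $Z(y,y')$. So the total loss is strictly convex. Uniqueness follows, and it implies invariance. ∎

Suppose $Z=\sum_j\lambda_jZ_j$ is a convex combination of correlation matrices. The derivative of the loss in $\lambda_j$ is $\beta G_j$, where
$$G_j=\mathbb E\Big[\sum_{i=1}^kp_iZ_j(x,x_i^-)-(1-p_0)Z_j(x,x^+)\Big]$$
and $p$ is evaluated at $Z$. By convexity, $Z$ is optimal in the convex hull of the $Z_j$ exactly when
$$\lambda_j>0\ \Longrightarrow\ G_j=\min_lG_l. \tag{5}$$
The all-ones matrix always has $G=0$.

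### A.2 Proof of Theorem 3.3

**Reduction by symmetry.** Let $V,V'$ be the subspaces used to generate $x,x^+$, and let $U=V+V'$. Given $V$ and $V'$, the difference $x^+-x$ is uniform on $U$, the differences $x_i^--x$ are uniform on $\mathcal X$, and all of these are independent.

The law of $(x,x^+)$ is preserved by translations and by multiplication by nonzero scalars. It is also preserved by $\tau:(x_j)\mapsto(\xi^jx_j)$, where $\xi$ generates the subgroup of order $N$. Indeed $h_\alpha\circ\tau=h_{\xi\alpha}$, so $\tau$ permutes each family cyclically.

By Lemma A.1, the optimum has the form $Z(x,y)=\zeta(y-x)$ with $\zeta$ positive definite and $\zeta(0)=1$. Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. Then $\zeta$ is a convex combination of the characters $\psi\circ h$, where $h$ ranges over the linear functionals. By scalar invariance, all nonzero multiples of $h$ have the same coefficient. The average of their characters is $e\circ h$, where
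$$e(0)=1,\qquad e(a)=-1/(q-1)\quad(a\ne0).$$
Therefore
$$\zeta=\sum_h\lambda_h\,e\circ h,\qquad\lambda_h\ge0,\qquad\sum_h\lambda_h=1.$$
From now on $h$ ranges over $0$ and one representative of each line of functionals, with basic functionals representing their own lines. Invariance under $\tau$ gives $\lambda_h=\nu_t/N$ for all $h\in H_t$, for some $\nu_t\in[0,1]$.

Define
$$s_U=\beta\sum_{h\ne0,\ h|_U=0}\lambda_h,\qquad A_h=\mathbb E\big[\omega_k(s_U)\,\mathbf 1\{h|_U=0\}\big].$$

**Claim A.2.** *For $h\ne0$, we have $|G_h+A_h|\le4(1+\beta)\Lambda_k/q$.*

*Proof.* If $y$ is uniform on a subspace on which $h$ does not vanish, then $h(y)$ is uniform on $\mathbb F_q$. In that case $\mathbb E|e(h(y))|=2/q$. By (3), the negatives thus contribute at most $2\Lambda_k/q$ to $|G_h|$.

For the positive term, condition on $U$. If $h|_U\ne0$, its expectation has absolute value at most $2/q$. If $h|_U=0$, it equals $-\mathbb E[1-p_0\mid U]$. Put $\bar z_0=\lambda_0+s_U/\beta$ and $\bar z_i=\lambda_0$ for $i\ge1$. Applying the first observation to each term of $\zeta$ gives $\mathbb E[|z_i-\bar z_i|\mid U]\le2/q$ for every $i$. Since $1-p_0(\bar z)=\omega_k(s_U)$, inequality (4) yields
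$$\big|\mathbb E[1-p_0\mid U]-\omega_k(s_U)\big|\le4\beta\Lambda_k/q.$$
Adding the errors proves the claim. ∎

Put $\kappa=\eta\gamma/(8nN)$. By (2), the error in Claim A.2 is less than $\kappa/2$. So for nonzero $g$ and $h$, condition (5) gives
$$A_g\ge\kappa\ \Longrightarrow\ \lambda_0=0,\qquad\qquad A_g-A_h\ge\kappa\ \Longrightarrow\ \lambda_h=0. \tag{6}$$

**Only basic functionals have weight.** For $g\in H_t$, let $\mathcal E_g$ be the event that one of $V,V'$ is $\{0\}$ and the other is $\ker g$. Its probability is
$$2\eta(1-\eta)\pi_{t,0}/N\ge\eta/(2nN).$$
On this event $s_U=\beta\lambda_g\le b\le1$, so $\omega_k(s_U)\ge1/4$. Thus $\mathcal E_g$ contributes at least $\kappa$ to $A_g$, and (6) gives $\lambda_0=0$.

Now let $h$ be nonzero and not basic. We find a basic $g$ such that $h|_V=0$ implies $g|_V=0$, for every possible $V$. Recall that $h$ vanishes on $\bigcap_{h'\in S}\ker h'$ exactly when $h\in{\rm span}\,S$, and that $|S|\le r$.

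- If $h$ lies in no such span, then it vanishes only on $V=\{0\}$, and any $g$ will do.
- Otherwise $h$ is a combination of at most $r$ basic functionals. This expression is unique, because any $2r$ of them are independent. Take $g$ with a nonzero coefficient in it. Then $h\in{\rm span}\,S$ forces $g\in S$.

It follows that $h|_U=0$ implies $g|_U=0$. On $\mathcal E_g$, the functional $g$ vanishes on $U$ and $h$ does not. Hence $A_g-A_h\ge\kappa$, and $\lambda_h=0$. We conclude that $\sum_t\nu_t=1$.

**Only family $\bar k$ has weight.** By $\tau$-invariance, $A_h$ has a common value $A^{(t)}$ on $H_t$. We split $NA^{(t)}=\sum_{h\in H_t}A_h$ into three cases.

- *Both $V$ and $V'$ are zero.* The contribution does not depend on $t$.
- *Neither is zero.* By independence, the basic functionals that vanish on a nonzero $V$ are exactly those in its set $S$. So the contribution lies in $[0,\eta^2(J+1)]$.
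- *Exactly one is nonzero.* If it has type $(u,s)$, then $s_U=b(sJ+\nu_u)$, and exactly $sJ+\mathbf 1\{u=t\}$ members of $H_t$ vanish on $U$.

Up to a term that does not depend on $t$, the third case contributes
$$2\eta(1-\eta)\sum_{s\in\{0,1\}}\pi_{t,s}\,\omega_k\big(b(sJ+\nu_t)\big).$$
The function $\omega_k$ is $\frac14$-Lipschitz, and $|b(sJ+\nu_t)-s\sigma|\le2b\le2\gamma$. The sum over $s$ therefore differs from $\pi_t^\top v_k$ by at most $\frac\gamma2(\pi_{t,0}+\pi_{t,1})$. For $t\ne\bar k$, inequalities (1) and (2) now give
$$N\big(A^{(\bar k)}-A^{(t)}\big)\ge2\eta(1-\eta)\frac\gamma2-\eta^2(J+1)\ge\frac{\eta\gamma}4\ge N\kappa .$$
By (6), $\nu_t=0$. Hence $\zeta=\frac1N\sum_{h\in H_{\bar k}}e\circ h$, which gives the Gram matrix of $F_{\bar k}$. ∎

### A.3 Downstream performance

**Lemma A.3.** *Suppose $D\le N/4$, and let $m_t=q^{D-D_t}$. Distinct values of $F_t$ have inner product in $[-1/(q-1),D/N]$, and*
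$$\frac{1-\eta}{m_t}\le{\rm Acc}(F_t)\le\frac1{m_t},\qquad\mathcal L_{\rm sup}(F_t)\ge\log m_t.$$
*If $\beta\ge2\log C$, then also $\mathcal L_{\rm sup}(F_t)\le\log m_t+C^{-1/2}+3\beta\eta$.*

*Proof.* If $x$ and $y$ agree in their first $D_t$ coordinates, then $F_t(x)=F_t(y)$. Otherwise $\alpha\mapsto h_\alpha(x-y)$ is a nonzero polynomial with fewer than $D$ roots. This gives the range of inner products and shows that $F_t$ is exactly $m_t$-to-one.

Since $F_t$ takes $C/m_t$ values, any classifier built on it outputs at most $C/m_t$ labels. Its accuracy is therefore at most $1/m_t$. Likewise, its cross-entropy is at least the conditional entropy of $c$ given $F_t(x)$, which is at least $\log C-\log(C/m_t)$.

For the lower bound on accuracy, choose one class $c$ in each fiber of $F_t$ and set $w_c=F_t(c)$. Set all other weights to zero. This classifier succeeds whenever $c$ is a chosen class and $x=c$.

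For the last assertion, take $w_c=F_t(c)$ for all $c$. When $x=c$, the loss is at most $\log(m_t+Ce^{-3\beta/4})\le\log m_t+C^{-1/2}$. Otherwise it is at most $\log C+2\beta\le3\beta$. ∎

**Parameters for Theorems 3.1 and 3.2.** We may assume $n\ge2$ and $\varepsilon\le1/4$. Put $\ell=\lceil1/\varepsilon\rceil$ and $\sigma=\min\{1,\varepsilon\beta/(4\ell n)\}$, which determines $\gamma$. Let $N$ be the least integer such that $N+1$ is a power of two and
$$N\ge\max\{\beta/\gamma,\ 4\ell(n+1)/\varepsilon\}.$$
Set $D=2r\ell$ and $D_t=\max\{2r,\lceil(1-a_t)D\rceil\}$. Since $J\le\sigma N/\beta+1$,
$$J+1\le D\le2\ell n\sigma N/\beta+2\ell(n+1)\le\varepsilon N.$$
Moreover $(1-a_t)D\le D_t\le(1-a_t+\varepsilon)D$. As $C=q^D$, this means $C^{a_t-\varepsilon}\le m_t\le C^{a_t}$. For $k>n$, put $m_k=m_n$. It remains to choose $\eta$ and $q$.

*Proof of Theorem 3.2.* Take $\eta=\min\{\varepsilon,\gamma/(4(J+1))\}$. Because $\Lambda_k\le e^{2\beta}$, every sufficiently large power $q$ of $N+1$ satisfies (2) for all $k$ at once. Theorem 3.3 and Lemma A.3 give the result. ∎

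*Proof of Theorem 3.1.* For large $\beta$ we have $\sigma=1$, so $\gamma$ depends only on $n$, and $N\le3\beta/\gamma$. Thus $J\le3/\gamma+1$, and $D$ is bounded by a constant $D^*$ that depends only on $n$ and $\varepsilon$. Put $\delta=1/(3D^*)$.

Let $q$ be the largest power of $N+1$ with $q^D\le e^{\beta/2}$. Then $\beta/2-O(\log\beta)\le\log C\le\beta/2$. In particular, $2\log C\le\beta\le3\log C$ for large $\beta$, and $q$ grows exponentially in $\beta$.

Take $\eta=C^{-\delta}$. The first condition in (2) holds for large $\beta$. Since $C^\delta\le q^{1/3}$, the right side of the second condition is $O(\beta^2q^{2/3})$ for all $k\le C^\delta$, so it holds too. Finally, $C^{-1/2}+3\beta\eta\to0$. Theorem 3.3 and Lemma A.3 complete the proof. ∎

## B Proofs for the Overlap Threshold

### B.1 Proof of Theorem 4.1

Let $z_0^*=1$. For $i\ge1$, let $z_i^*=1$ if $c_i=c$, and $z_i^*=-1/(C-1)$ otherwise. Put $L^*=\mathbb E\,\Phi(z^*)$.

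Composing the Bayes classifier with a Simplex ETF gives a representation with $\mathbb E|z_i-z_i^*|\le4\eta$ for all $i$. By (4) and optimality,
$$\mathcal L^{(k)}_{\rm NCE}(f_k)-L^*\le8\beta e^{2\beta}\eta. \tag{7}$$

Now let $z$ refer to $f_k$. Write $\Delta=z-z^*$, $\mu=\mathbb Ef_k(x)$ and $\alpha=\mathbb E(1-z_0)$. The Hessian of $\Phi$ in the direction $\Delta$ is $\beta^2\min_y\sum_ip_i(\Delta_i-y)^2$. Taylor's theorem and (3) therefore give
$$\Phi(z)-\Phi(z^*)\ge\beta\sum_{i=1}^kp_i(z^*)(\Delta_i-\Delta_0)+\frac{\beta^2e^{-2\beta}}{2(k+1)^2}\sum_{0\le i<j\le k}(\Delta_i-\Delta_j)^2 .$$

*The linear term.* Given all the classes, the mean of $\Delta_i-\Delta_0$ depends only on $(c,c_i)$, and it vanishes when $c_i=c$. Given any pair $c\ne c_i$, the mean of $p_i(z^*)$ is the same number $\bar p\ge e^{-2\beta}/(k+1)$, because the classes are balanced. The linear term thus has expectation
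$$\beta k\bar p\;\mathbb E(\Delta_1-\Delta_0)=\beta k\bar p\,(\|\mu\|^2+\alpha)\ge\tfrac12\beta e^{-2\beta}(\|\mu\|^2+\alpha).$$

*The quadratic term.* Given $(c,x,x^+)$, the variable $\Delta_0$ is constant, and $\Delta_1,\dots,\Delta_k$ are i.i.d. with mean $f_k(x)^\top\mu$. Let $v$ be the expectation of their conditional variance. The sum over pairs has expectation at least $kv+k(k-1)v=k^2v$. So the quadratic term contributes at least $\beta^2e^{-2\beta}v/8$.

We also have $\mathbb E\Delta_1^2\le v+\|\mu\|^2$ and $\mathbb E\Delta_0^2\le2\alpha$. Combining these bounds with (7),
$$\mathbb E(\Delta_1-\Delta_0)^2\le2v+2\|\mu\|^2+4\alpha\le\frac{16e^{2\beta}}{\beta\min\{1,\beta\}}\cdot8\beta e^{2\beta}\eta=\frac{K\eta}2.$$
If $c_1\ne c$ and $z_1\ge z_0$, then $\Delta_1-\Delta_0\ge1$. Since $\Pr[c_1\ne c]\ge1/2$, we obtain
$$\Pr[z_1\ge z_0\mid c_1\ne c]\le K\eta. \tag{8}$$

*The classifier.* Fix $2\le m\le C$ and choose a uniformly random set $T$ of $m$ classes. For $c\in T$, put $w_c=f_k(y_c)$ with independent $y_c\sim\mathcal D_c$. Give every other class the average of these $m$ vectors. A class that wins strictly within $T$ also beats this average. By (8) and a union bound, some choice of weights has accuracy at least
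$$\frac mC\big(1-(m-1)K\eta\big).$$
The two assertions follow by taking $m=C$ and $m=\min\{C,\lfloor1/(2K\eta)\rfloor+1\}$. ∎

### B.2 Proof of Theorem 4.2

**The model.** Put
$$B_2=\frac{36e^{2\beta}(e^\beta+1)}{e^\beta-1},\qquad B_1=B_2\Big(1+\frac5{12}(e^\beta-1)\Big),\qquad B=B_1+B_2.$$
Let $\mathcal X=\mathcal C=[m]\times[M]$ and $\delta_j=B_j/M$. A sample from $\mathcal D_c$ is obtained from $c$ by resampling coordinate $j$ uniformly with probability $1-\sqrt{1-\delta_j}\le\delta_j$, independently for $j=1,2$. Thus $\Pr[x\ne c]\le B/M$.

Let $Z_1(x,y)$ be $1$ if the first coordinates agree, and $-1/(m-1)$ otherwise. Define $Z_2$ in the same way from the second coordinates and $M$. Let $Z_{12}$ be their entrywise product, and let $Z_0$ be the all-ones matrix. These four matrices are positive multiples of mutually orthogonal projections. They span the matrices invariant under separate permutations of $[m]$ and $[M]$. By Lemma A.1, the optimum is a convex combination of them.

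The first coordinates of an NCE sample are independent of its second coordinates. Also $\mathbb EZ_j(x,x^+)=1-\delta_j$ and $\mathbb EZ_j(x,x_i^-)=0$ for $j=1,2$. Write $W=\mathbb E(1-p_0)>0$. At any $Z$ that depends only on second coordinates, it follows that
$$G_1=-(1-\delta_1)W<0=G_0,\qquad G_{12}=-(1-\delta_1)\,\mathbb E[(1-p_0)Z_2(x,x^+)]\ge G_1. \tag{9}$$
The same holds with the two coordinates exchanged.

**When is $Z_2$ optimal?** At $Z=Z_2$,
$$G_1-G_2=\delta_1W-\mathbb E[(1-p_0)(1-z_0)]-\mathbb E\sum_{i\ge1}p_iz_i .$$
Here $z_0,\dots,z_k$ are independent, and $\mathbb E|z_i|=2/M$ for $i\ge1$. The variable $z_0$ equals $-1/(M-1)$ with probability $\delta_2(1-1/M)$, and equals $1$ otherwise. By (3), the last term is at most $2e^{2\beta}/M$ in absolute value. By (4),
$$W=\omega_k(\beta)+O(1/M),\qquad\mathbb E[(1-p_0)(1-z_0)]=\delta_2\big(\omega_k(0)+O(1/M)\big),$$
with constants that depend only on $\beta$. For large $M$, the quantity $M(G_1-G_2)$ therefore differs by less than $3e^{2\beta}$ from
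$$B_1\omega_k(\beta)-B_2\omega_k(0)=B_2(e^\beta-1)\,\omega_k(\beta)\Big(\frac5{12}-\frac1{k+1}\Big).$$
Since $\omega_k(\beta)\ge1/(e^\beta+1)$, this is at most $-3e^{2\beta}$ for $k=1$ and at least $3e^{2\beta}$ for $k\ge2$. By (5) and (9), $Z_2$ is optimal exactly when $k\ge2$. In that case $f_k$ takes only $M$ values, so ${\rm Acc}(f_k)\le M/C=1/m$.

**The case $k=1$.** Suppose that $f_1$ is not injective. Then its Gram matrix has an off-diagonal entry equal to $1$. As $M\ge3$, it must be a mixture of $Z_0$ with just one of $Z_1,Z_2$. By (5) and (9), the weight on $Z_0$ is zero. We have already excluded $Z_2$, so the matrix is $Z_1$.

At $Z_1$, the variables $z_0$ and $z_1$ are independent, and $p_1=1-p_0$ is increasing in $z_1$ and decreasing in $z_0$. Chebyshev's association inequality gives
$$G_1=\mathbb E[p_1z_1]-\mathbb E[p_1z_0]\ge-(1-\delta_1)W>-(1-\delta_2)W=G_2,$$
which contradicts (5). Hence $f_1$ is injective. The classifier $w_c=f_1(c)$ is then correct whenever $x=c$, so ${\rm Acc}(f_1)\ge1-B/M$. ∎
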